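# What the Public Layers Leak: Zero-Query Extraction of Smooth Grey-box Transformers with 1/L Residual Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A grey-box deployment keeps some layers of a trained network private and publishes the rest. We ask how much the public layers reveal to an adversary with no queries and no data. We consider residual networks with $L$ layers, $M$ analytic units per layer and branch scale $1/(ML)$, including transformers with parallel attention and MLP blocks. They are trained from a bounded i.i.d. initialization by a smooth form of AdamW or clipped SGD, with bounded total learning rate. To each public set $P$ we attach an integer $\kappa(P)$ that depends only on $P$, $L$ and $M$. Replacing every private unit by a rescaled copy of a random public unit reproduces the network's function with error at most $Ce^{-c\kappa(P)}$. For one attention architecture in the class, no zero-query attack has worst-case error below $e^{-16(\kappa(P)+1)}$. In particular, any fixed fraction of the layers determines the whole function as $L\to\infty$. For fixed $M$, the last $m$ layers do so throughout the class exactly when $m=L^{1-o(1)}$.

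## 1. Introduction

A model owner who wants to allow customization without giving the model away can publish only some of its layers. Huang et al. (2024) ask for the smallest private set that protects a language model about as well as hiding everything. They argue that early layers are the ones to hide, and their algorithm EX-Priv selects a private prefix.

Their adversary initializes the private layers at random and then fine-tunes on answers from the victim. However, all layers of the victim were trained by the same forward and backward passes, so the public ones may carry information about the others. This suggests a question that comes before any query budget:

> *How much of the victim's function is determined by its public layers alone?*

We answer it for networks with $1/L$ residual scaling, analytic blocks, bounded i.i.d. initialization and smooth training of bounded total length. There the last one percent of the layers determines the whole function as the depth grows. Each trained layer turns out to be a noisy sample of a sequence that obeys the derivative bounds of an analytic function of depth. The public layers can therefore be extrapolated across the private ones.

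Earlier theory gives Lipschitz dependence on depth (Marion et al., 2024; Chizat, 2025). That is enough to fill a short gap, but it leaves a constant error across a private prefix of length proportional to $L$.

In this setting we prove three things. (1) A zero-query attack, whose replica has the victim's depth and width, has error exponentially small in an explicit *leakage degree* of the public set. (2) For every public set, this is optimal in the worst case over the class, up to constants in the exponent. (3) A private prefix minimizes the leakage degree among sets of its size, but resilience requires hiding all but a vanishing fraction of the layers. If the untrained loss is bounded away from zero, EX-Priv stops short of this.

## 2. Preliminaries

### 2.1. Security Threat: Zero-query Extraction

**Grey-box networks.** An input $X\in\mathbb R^{n\times d}$ holds $n$ tokens, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The victim computes $f(X)=X_{L+1}$, where $X_1=X$ and

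$$X_{l+1}=X_l+\frac1L g_l(X_l),\qquad g_l(X)=\frac1M\sum_{i=1}^M\phi(X;\theta_{l,i}),\qquad \theta_{l,i}\in\mathbb R^p. \tag{1}$$

This is the feature-learning scaling studied by Chizat (2025). Dey et al. (2025) use the factor $1/L$ to train language models. The embedding and read-out are fixed, and we absorb them into the input and the loss. The layers in $I\subseteq[L]$ are private. We write $P=[L]\setminus I$ and $m=|P|$.

**Training.** The batches are arbitrary and fixed before initialization. Let $G^t_{l,i}$ be $ML$ times the gradient in $\theta_{l,i}$ of the average loss on batch $t$. Each unit is updated by

$$\theta^{t+1}=(1-\lambda\eta_t)\theta^t-\eta_t\,U\Big(\sum_{t'\le t}b_{tt'}G^{t'},\ \sum_{t'\le t}b'_{tt'}\,G^{t'}\odot G^{t'}\Big). \tag{2}$$

Here $(b_{tt'})_{t'}$ and $(b'_{tt'})_{t'}$ are probability vectors, $\eta_t\ge0$ and $0\le\lambda\eta_t\le1$. We assume the following.

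- **(A1)** The unit $\phi$ is real-analytic, and $\|\phi(X;\theta)\|/(1+\|X\|)$ is bounded for $\theta$ in bounded sets.
- **(A2)** Inputs lie in a bounded set $\mathcal X$. The gradient of the loss $\ell(\cdot,y)$ is bounded and Lipschitz on bounded sets, uniformly in $y$.
- **(A3)** The initial weights are i.i.d. with a compactly supported law $\mu$, and $\sum_t\eta_t\le\tau$.
- **(A4)** The map $U$ is real-analytic near $\mathbb R^p\times[0,\infty)^p$. Its value in (2) has norm at most $B$ for every sequence of gradients.

Assumption (A1) covers softmax heads, with or without causal masks, GELU and SiLU neurons, and their parallel combinations. It allows pre-normalization with a positive stabilizing constant.

Assumption (A4) covers momentum SGD with the clipping $U(u,v)=u/\sqrt{1+\|u\|^2}$. It also covers AdamW with $U(u,v)=u/\sqrt{v+\epsilon}$, $\epsilon>0$ and $\beta_1\le\beta_2<1$. Indeed, then $b_{tt'}\le b'_{tt'}/(1-\beta_2)$, so Jensen's inequality bounds each coordinate by $(1-\beta_2)^{-1/2}$.

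We call $(\phi,\ell,\mathcal X,\mu,U,B,\tau)$ the *recipe*. Constants $c,C>0$ depend only on the recipe. They do not depend on $L$, $M$, $P$, the data or the number of steps.

**Zero-query extraction.** The adversary knows the recipe, $L$, $M$, $P$ and the final weights of the public layers. It outputs a function $\hat f$, possibly at random. It never evaluates the victim and sees no data.

### 2.2. Problem Formulation

We measure an attack by

$$\operatorname{err}(\hat f)=\sup_{X\in\mathcal X}\ \mathbb E\min\{1,\|\hat f(X)-f(X)\|\},$$

where the expectation is over the victim's initialization and the attack's randomness. The target is the victim's function, not its private weights. Our problem is the following:

*Given $P$, what is the smallest error that a zero-query attack can guarantee for all training data?*

## 3. Methodology

### 3.1. The Leakage Degree of a Public Set

Let $s_l=(l-1)/L$ be the relative depth of layer $l$. Define

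$$h_k(P)=\min_{q\text{ monic},\ \deg q=k}\ \sum_{l\in P}q(s_l)^2,\qquad \kappa(P)=\min\{k\ge0:\ Mh_k(P)\le1\}. \tag{3}$$

Random initialization leaves noise of order $M^{-1/2}$ in each layer. The **leakage degree** $\kappa(P)$ is the lowest degree of a monic polynomial that this noise can hide on $P$. It is nondecreasing in $P$ and at most $m$, and it can be computed before training.

**Theorem 1.** *Assume (A1)–(A4). For all $L$, $M$, nonempty $P\subseteq[L]$ and training data, the attack of Section 3.2 satisfies*

$$\operatorname{err}(\hat f)\le Ce^{-c\kappa(P)}.$$

**Theorem 2.** *There is a recipe satisfying (A1)–(A4), whose units are softmax attention heads, with the following property. For all $L$, $M$ and $P\subsetneq[L]$, there are two training sets such that every zero-query attack has, on at least one of them,*

$$\operatorname{err}(\hat f)\ge e^{-16(\kappa(P)+1)}.$$

**Remark 1:** The proofs are in Appendices B and C. Along any sequence of triples $(L,M,P)$ with $P\ne[L]$, the worst-case error can be driven to zero for every recipe if and only if $\kappa(P)\to\infty$.

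**Remark 2:** Theorem 2 is a worst-case statement. It does not certify that a particular model is safe when $\kappa(P)$ is small.

**Remark 3:** The transition-layer theorem of Huang et al. (2024) concerns unscaled layers and a generic replacement for the private one. Our layers are scaled, and our replacement is computed from the public weights. We do not use their theorem.

### 3.2. EX-Trap: A Zero-query Extrapolation Attack

Write $\Delta u_l=u_{l+1}-u_l$. Lemma 2 provides a number $r\in(0,1)$ that depends only on the recipe. Consider the polytope

$$\mathcal A=\Big\{u\in\mathbb R^L:\ \|\Delta^ju\|_\infty\le\frac{j!}{(rL)^j}\ \text{ for }0\le j<L\Big\}.$$

The attack keeps the public layers and rebuilds each private layer $l$ in two steps.

**Step 1: Coefficients.** Choose $a_l\in\mathbb R^P$ to minimize the convex, coercive function

$$\max_{u\in\mathcal A}\Big|u_l-\sum_{j\in P}a_{lj}u_j\Big|+\frac{\|a_l\|_2}{\sqrt M}. \tag{4}$$

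This step does not look at the weights.

**Step 2: Copying.** For each of the $M$ units of layer $l$, independently draw $(j,i)$ uniformly from $P\times[M]$, and install the unit $m\,a_{lj}\,\phi(\cdot;\theta_{j,i})$.

When units end in a trainable output projection, the signed factor $ma_{lj}$ can be absorbed into it. The replica then has exactly the victim's architecture. In the workflow of Huang et al. (2024), this changes the initialization step and omits both querying and fine-tuning.

## 4. Consequences for Privatization Schemes

The statements in this section are proved in Appendix D.

### 4.1. Which Layers to Hide

**Proposition 3.** *Among public sets of size $m\ge1$, a block of consecutive layers has the smallest leakage degree. For such a block,*

$$\min\Big\{m,\ \frac{\log(Mm)}{2\log(7L/m)}\Big\}\le\kappa(P)\le\min\Big\{m,\ \Big\lceil\frac{\log(Mm)}{2\log(2L/m)}\Big\rceil\Big\}.$$

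**Prefixes have an optimal shape.** A private prefix leaves a consecutive public block. This supports the shape chosen by EX-Priv, although a private suffix has the same leakage degree.

**A sequence of transitions.** Fix $M$ and publish the last $m$ layers. Then $\kappa(P)\to\infty$ if and only if $\log m/\log L\to1$. For $m=\lfloor L^\beta\rfloor$ and large $L$,

$$\kappa(P)=k\qquad\text{whenever}\qquad\frac{2k-2}{2k-1}<\beta<\frac{2k}{2k+1}.$$

The leakage degree thus jumps at the exponents $2/3,\ 4/5,\ 6/7,\dots$

### 4.2. How Many Layers to Hide

Fix a test distribution with inputs in $\mathcal X$, and a $[0,1]$-valued score that is Lipschitz in the output, uniformly in the label. Assume that the victim's expected score is bounded away from zero. Let $R_0(I)$ be the recovery ratio of EX-Trap, that is, its expected score divided by the victim's.

The resilience score $\mathrm{RS}(I)$ of Huang et al. (2024) is the expected loss after the layers in $I$ are redrawn from $\mu$. EX-Priv returns the shortest prefix with $\mathrm{RS}(I)\ge(1-\varepsilon)\mathrm{RS}([L])$.

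**Corollary 4.** *Assume (A1)–(A4). The following hold with constants $C,\gamma,K>0$ that may also depend on the bounds for the score and on $\alpha,\delta,\varepsilon,\ell_0>0$.*

1. *If $m\ge\alpha L$, then $\operatorname{err}(\hat f)$ and $1-R_0(I)$ are at most $C\big((ML)^{-\gamma}+e^{-\gamma L}\big)$.*
2. *If $R_0(I)\le1-\delta$, then $m\le\max\{K,\ 7L(ML)^{-1/(2K+1)}\}$.*
3. *If $\mathrm{RS}([L])\ge\ell_0$, the layers that EX-Priv leaves public admit a zero-query attack with error at most $C\big((ML)^{-\gamma}+e^{-\gamma L}\big)$.*

Suppose that full privatization gives real protection, so that the target ratio $(1+\varepsilon)R([L])$ of Huang et al. (2024) stays bounded away from one. By part 2, a private set that meets this target against EX-Trap must contain $(1-o(1))L$ layers.

## 5. Conclusion

For the networks considered here, training stores the function redundantly across depth. The leakage degree measures how much of it a public set reveals.

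The result is asymptotic, and we report no experiments. Our constant $c$ deteriorates at least doubly exponentially with $\tau$ and depends on the dimensions, so the bound gives no numerical prediction for a 32-layer model. We have not treated unscaled or $1/\sqrt L$-scaled branches, sequential sublayers, ReLU, or Adam with $\epsilon$ outside the square root.

## A. Related Work

### A.1. Model Extraction and Partial Release

The layer-selection problem is due to Huang et al. (2024; 2025). Zhang et al. (2024) show experimentally that exposed weights trained on private data help an adversary steal a partitioned model. Query attacks recover a final layer (Zanella-Béguelin et al., 2021; Carlini et al., 2024), an attention layer (Bhattamishra et al., 2026), and recently all of GPT-2 (arXiv:2612.10948). We know of no earlier theorem that recovers a trained network's function from a small fraction of its layers without queries.

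### A.2. Trained Networks at Large Depth

Marion et al. (2024) show that gradient flow preserves Lipschitz dependence of the weights on depth. The closest work is Chizat (2025), who treats i.i.d. initialization. He proves convergence to a mean ODE, Lipschitz in depth, at rate $1/L+1/\sqrt{ML}$. Gibson and Reisinger (2026) obtain a quantitative limit for AdamW.

Our Lemma 3 is a version of Chizat's propagation-of-chaos argument. Lemma 2 adds control of differences of every order at finite depth. We never pass to an ODE, so there is no $1/L$ discretization term, and the extraction error can be exponentially small in $L$. The proof uses Cauchy's method of majorants. It is close in spirit to the approximation of analytic near-identity maps by flows (Benettin and Giorgilli, 1994).

### A.3. Extrapolation from Noisy Samples

Demanet and Townsend (2016) obtain sharp exponents for extrapolation inside a Bernstein ellipse from sufficiently many equally spaced samples. Our Lemma 4 is sharp only up to constants in the exponent, but it applies to every subset of the grid at every noise level $M^{-1/2}$. Its last step adapts continuation along a chain of disks (Trefethen, 2020). The duality behind (4) is standard in optimal recovery (Donoho, 1994). The copying step is Maurey's sampling method, and Theorem 2 uses Le Cam's two-point method.

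## B. Proof of Theorem 1

We first show that an infinitely wide network of the same depth is very regular in $l$. We then compare the victim with it and bound the cost of extrapolation.

### B.1. Model Overview

For an example $(X,y)$, backpropagation reads

$$Z_L=\nabla\ell(X_{L+1},y),\qquad Z_{l-1}=Z_l+\frac1L Dg_l(X_l)^\top Z_l. \tag{5}$$

The gradient $G_{l,i}$ is the batch average of $D_\theta\phi(X_l;\theta_{l,i})^\top Z_l$.

**Reference run.** Each layer has one unit $\vartheta^t_l(\xi)$ for every $\xi\in\operatorname{supp}\mu$, starting at $\vartheta^0_l(\xi)=\xi$. Set

$$\bar g^t_l(X)=\int\phi(X;\vartheta^t_l(\xi))\,\mu(d\xi).$$

Define $\bar X_l$ and $\bar Z_l$ by (1) and (5) with $\bar g^t_l$ in place of $g_l$. Let $\bar G^t_l(\xi)$ be the batch average of $D_\theta\phi(\bar X_l;\vartheta^t_l(\xi))^\top\bar Z_l$, and update by (2). This run is deterministic. We write $\bar g_l$ and $\bar f$ for its final layers and function.

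**A priori bounds.** In both runs, the weights have norm at most $\max_{\operatorname{supp}\mu}\|\xi\|+B\tau$. By (A1), $1+\|X_{l+1}\|\le(1+C/L)(1+\|X_l\|)$, so the states are bounded. Then (5) bounds the adjoints and gradients. Let $\Omega$ be a closed ball containing every point within distance one of a possible state.

Consider the five analytic maps

$$\phi,\qquad D_X\phi^\top Z,\qquad D_\theta\phi^\top Z,\qquad G\odot G,\qquad U.$$

Their arguments stay in compact convex sets fixed by the recipe, where we let $X$ range over all of $\Omega$. Give product spaces the sum norm. By Cauchy's estimates there is $A\ge1$ such that each of these maps $F$ satisfies, on its set,

$$\|D^kF\|\le A^{k+1}k!\qquad(k\ge0). \tag{6}$$

**Minimizers in (3).** Moving a root of $q$ to the nearest point of the convex hull of $\{s_l:l\in P\}$ increases no $|q(s_l)|$ with $l\in P$. So we may take all roots in that hull. For $k<|P|$, the minimizer is unique and is the $k$-th monic orthogonal polynomial on these points.

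### B.2. Bounds on Differences in Depth

For a vector-valued sequence $u=(u_l)_{l\in[L]}$, define the seminorms

$$N_J(u)=\sum_{j=1}^J\frac{(rL)^j}{j!}\|\Delta^ju\|_\infty\quad(0\le J<L),\qquad N=N_{L-1}.$$

**Lemma 1.** *Suppose $u$ takes values in a convex set on which $F$ satisfies (6). If $N_J(u)\le1/(2A)$, then $N_J(F(u))\le2A^2N_J(u)$.*

*Proof.* Fix $j\le J$ and $l\le L-j$. For $z\in[0,1]^j$, let $V(z)$ be the $l$-th entry of $\prod_{i=1}^j(1+z_i\Delta)u$. It is a convex combination of $u_l,\dots,u_{l+j}$, and it equals $u_{l+k}$ at each vertex with $k$ ones. Hence

$$\Delta^jF(u)_l=\int_{[0,1]^j}\partial_1\cdots\partial_jF(V(z))\,dz.$$

For $S\subseteq[j]$, the mixed derivative $\partial_SV$ is a convex combination of entries of $\Delta^{|S|}u$. The chain rule gives

$$\|\Delta^jF(u)\|_\infty\le\sum_{\pi}A^{|\pi|+1}|\pi|!\prod_{S\in\pi}\|\Delta^{|S|}u\|_\infty,$$

where $\pi$ runs over the set partitions of $[j]$. There are $j!/(j_1!\cdots j_k!)$ ordered partitions with block sizes $j_1,\dots,j_k$. Multiplying by $(rL)^j/j!$ and summing over $j\le J$ yields

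$$N_J(F(u))\le\sum_{k\ge1}A^{k+1}N_J(u)^k\le2A^2N_J(u).\qquad\square$$

**Lemma 2.** *Let $r=e^{-12A^6\tau}/(48A^6)$. For every $X\in\Omega$ and $0\le j<L$, the sequence $l\mapsto\bar g_l(X)$ satisfies $\|\Delta^j\bar g(X)\|_\infty\le A\,j!/(rL)^j$.*

*Proof.* Put

$$e_t=\max_{t'\le t}\sup_\xi N(\vartheta^{t'}(\xi)),\qquad E_t=4Ar+e_t.$$

The sequence $\vartheta^0(\xi)$ is constant in $l$, so $E_0=4Ar$. Suppose that $E_t\le1/(12A^5)$, and fix an example at a step $t'\le t$.

*Forward pass.* We have $\Delta\bar X_l=v_l/L$, where $v_l=\int\phi(\bar X_l;\vartheta^{t'}_l(\xi))\,\mu(d\xi)$. Therefore

$$N_{J+1}(\bar X)\le r\big(\|v\|_\infty+N_J(v)\big).$$

If $N_J(\bar X)\le2Ar$, the pair $(\bar X,\vartheta^{t'}(\xi))$ has $N_J\le E_t\le1/(2A)$. Lemma 1 then gives $N_J(v)\le A$. Since $\|v\|_\infty\le A$, we get $N_{J+1}(\bar X)\le2Ar$. Induction from $N_0=0$ proves $N(\bar X)\le2Ar$.

*Backward pass.* We have $\Delta\bar Z_{l-1}=-w_l/L$, where $w_l=\int D_X\phi(\bar X_l;\vartheta^{t'}_l(\xi))^\top\bar Z_l\,\mu(d\xi)$. If $N_J(\bar Z)\le2Ar$, the triple $(\bar X,\vartheta^{t'}(\xi),\bar Z)$ has $N_J\le E_t$. The same induction proves $N(\bar Z)\le2Ar$.

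*Update.* Lemma 1 gives $N(\bar G^{t'}(\xi))\le2A^2E_t$, and then $N(\bar G^{t'}(\xi)\odot\bar G^{t'}(\xi))\le4A^4E_t$. The argument of $U$ in (2) thus has $N\le6A^4E_t\le1/(2A)$, and its value has $N\le12A^6E_t$. Consequently,

$$E_{t+1}\le(1+12A^6\eta_t)E_t.$$

By induction, $E_t\le4Are^{12A^6\tau}=1/(12A^5)$ throughout training. Finally, fix $X\in\Omega$ and apply Lemma 1 to $\phi(X;\vartheta_l(\xi))$. This gives $N(\bar g(X))\le A$, which covers $j\ge1$. The case $j=0$ follows from (6). $\square$

### B.3. Comparison with the Victim

Let $H$ be the $L^2$-Sobolev space of order $nd$ of matrix-valued functions on the interior of $\Omega$. It is a Hilbert space, and $\sup_\Omega\|g\|\le C\|g\|_H$. The map $\theta\mapsto\phi(\cdot;\theta)\in H$ is bounded and Lipschitz on bounded sets. For a random quantity, write $\|\cdot\|_{\rm rms}=(\mathbb E\|\cdot\|^2)^{1/2}$.

**Lemma 3.** *The trained layers satisfy $g_l=\bar g_l+\zeta_l+\rho_l$, where the $\zeta_l$ are independent and centered, and*

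$$\mathbb E\|\zeta_l\|_H^2\le\frac CM,\qquad\mathbb E\|\rho_l\|_H^2\le\frac C{ML}.$$

*Moreover, $\|f(X)-\bar f(X)\|_{\rm rms}\le C/\sqrt{ML}$ for all $X\in\mathcal X$.*

*Proof.* Put $\bar\theta^t_{l,i}=\vartheta^t_l(\theta^0_{l,i})$. These variables are independent across $(l,i)$. Let

$$d_t=\max_{t'\le t}\max_{l,i}\|\theta^{t'}_{l,i}-\bar\theta^{t'}_{l,i}\|_{\rm rms},\qquad D_t=d_t+(ML)^{-1/2}.$$

For any input, at any step up to $t$,

$$X_{l+1}-\bar X_{l+1}=\frac1{ML}\sum_{k\le l}\sum_i\big[\phi(X_k;\theta_{k,i})-\phi(\bar X_k;\bar\theta_{k,i})\big]+\frac1{ML}\sum_{k\le l}\sum_i\big[\phi(\bar X_k;\bar\theta_{k,i})-\bar g_k(\bar X_k)\big].$$

Since $\bar X_k$ is deterministic, the second sum has independent, centered, bounded terms. By (6),

$$\|X_{l+1}-\bar X_{l+1}\|_{\rm rms}\le\frac{A^2}L\sum_{k\le l}\|X_k-\bar X_k\|_{\rm rms}+CD_t.$$

Grönwall's inequality gives $\|X_l-\bar X_l\|_{\rm rms}\le CD_t$ for all $l\le L+1$.

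By (A2), $\|Z_L-\bar Z_L\|_{\rm rms}\le CD_t$. Apply the same decomposition to (5), with $D_X\phi^\top Z$ in place of $\phi$ and the sums over $k>l$. It gives $\|Z_l-\bar Z_l\|_{\rm rms}\le CD_t$.

The update direction is built from these quantities by Lipschitz maps and convex combinations. Minkowski's inequality therefore yields $D_{t+1}\le(1+C\eta_t)D_t$. As $d_0=0$, we obtain $D_t\le e^{C\tau}/\sqrt{ML}$.

At the final step, take $\zeta_l=\frac1M\sum_i\phi(\cdot;\bar\theta_{l,i})-\bar g_l$, and let $\rho_l$ be the remainder. The first is an average of $M$ independent, centered, bounded elements of $H$. The second has rms norm at most $Cd_t$. $\square$

### B.4. Propagation of Smallness

**Lemma 4.** *If $u\in\mathcal A$ and $M\sum_{l\in P}u_l^2\le1$, then $\|u\|_\infty\le Ce^{-c\kappa(P)}$, with constants depending only on $r$.*

*Proof.* Let $w=\lfloor rL/8\rfloor$. If $w=0$, then $\kappa(P)\le L<8/r$, and $\|u\|_\infty\le1$ suffices. Otherwise, cover $[L]$ by $W\le17/r$ windows of $w$ consecutive layers, with successive windows adjacent or overlapping. Let $P_b$ be the part of $P$ in window $b$.

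*Step 1: One window has large leakage degree.* For each $b$, choose a minimizer in (3) for $P_b$, of degree $\kappa(P_b)$ and with roots in $[0,1]$. Each has modulus at most one on $[0,1]$. Let $q$ be their product times $(s-\frac12)^W$. Then $M\sum_Pq(s_l)^2\le W4^{-W}\le1$, so $\kappa(P)\le W+\sum_b\kappa(P_b)$. Fix a window $b$ with

$$k:=\kappa(P_b)\ge\kappa(P)/W-1.$$

Note that $k\le|P_b|\le w$.

*Step 2: On this window, $|u_l|\le9\cdot4^{-k}$.* We may assume $k\ge1$. Let $\Pi$ be the least-squares fit to $u$ on $P_b$ of degree less than $k$, and put $\delta=w/L\le r/8$. By Lemma 5 below, $|u_l-\Pi(s_l)|\le8^{-k}$ on the window.

For $j<k$, let $q_j$ be the monic orthogonal polynomials on $P_b$, and write $h_j=h_j(P_b)$. Their roots lie in the window, so $|q_j(s_l)|\le\delta^j$ there. Multiplying $q_j$ by linear factors with roots in the window shows that $h_{k-1}\le\delta^{2(k-1-j)}h_j$. Also, $Mh_{k-1}>1$ by the definition of $k$. The Cauchy–Schwarz and Bessel inequalities give

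$$\Pi(s_l)^2\le\Big(\sum_{i\in P_b}u_i^2\Big)\sum_{j<k}\frac{q_j(s_l)^2}{h_j}\le\sum_{j<k}\frac{\delta^{2j}}{Mh_j}\le k\,\delta^{2(k-1)}.$$

Hence $|u_l|\le(1+8\sqrt k)\,8^{-k}\le9\cdot4^{-k}$.

*Step 3: Passing to a neighbor.* Suppose that $|u|\le9\cdot4^{-k}$ on some window, for an integer $0\le k\le w$. We claim that $|u|\le9\cdot4^{-j}$ on each neighboring window, where $j=\lfloor k/4\rfloor$. This is trivial if $j=0$.

Otherwise, interpolate $u$ at $j$ layers of the first window, equally spaced with gap $\lfloor w/j\rfloor\ge w/(2j)$. A layer $l$ of the neighbor is within $2w$ of every node. The absolute values of the Lagrange basis polynomials at $l$ therefore sum to at most

$$\sum_{i=1}^j\frac{(4j)^{j-1}}{(i-1)!\,(j-i)!}=\frac{(8j)^{j-1}}{(j-1)!}\le(8e)^j\le32^j.$$

By Lemma 5, the interpolation error is at most $4^{-j}$. Thus

$$|u_l|\le9\cdot4^{-4j}32^j+4^{-j}\le9\cdot4^{-j}.$$

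Every window is reached in at most $W$ such moves. With $k$ from Step 1, we conclude that $\|u\|_\infty\le9\cdot4^{-\lfloor k/4^W\rfloor}$. $\square$

### B.5. Proof of Theorem 1

*The coefficients.* Since $\mathcal A$ is symmetric, the objective (4) equals

$$\max_{u\in\mathcal A,\ \|v\|_2\le M^{-1/2}}\Big[u_l-\sum_{j\in P}a_{lj}(u_j-v_j)\Big].$$

The bracket is affine in $a_l$ and linear in $(u,v)$, which ranges over a compact convex set. By the minimax theorem, the minimum of (4) is

$$\max\Big\{u_l:\ u\in\mathcal A,\ M\sum_{j\in P}u_j^2\le1\Big\}.$$

Lemma 4 bounds this by $\omega:=Ce^{-c\kappa(P)}$. Testing (3) with $(s-\frac12)^k$ shows that $\kappa(P)\le1+\log_4(ML)$. After adjusting the constants, we may therefore also assume $(ML)^{-1/2}\le\omega$.

*The extrapolated layers.* For $l\in I$, put $\tilde g_l=\sum_{j\in P}a_{lj}g_j$. By Lemma 3,

$$\tilde g_l-\bar g_l=\Big(\sum_ja_{lj}\bar g_j-\bar g_l\Big)+\sum_ja_{lj}\zeta_j+\sum_ja_{lj}\rho_j.$$

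For $X\in\Omega$ and any matrix $E$ of norm one, Lemma 2 places the sequence $\langle E,\bar g_j(X)\rangle/A$ in $\mathcal A$. So the first term has norm at most $A\omega$ on $\Omega$. By independence, the second has rms norm in $H$ at most $C\|a_l\|_2/\sqrt M$. The third has rms norm at most $C\|a_l\|_1/\sqrt{ML}\le C\|a_l\|_2/\sqrt M$. Since $\|a_l\|_2\le\sqrt M\,\omega$,

$$\mathbb E\sup_\Omega\|\tilde g_l-\bar g_l\|\le C\omega. \tag{7}$$

*The replica.* Fix $X\in\mathcal X$. Let $\hat g_l$ and $\hat X_l$ be the layers and states of the replica. Define

$$R_l=\begin{cases}(\zeta_l+\rho_l)(\bar X_l),&l\in P,\\ \mathbf 1\{\hat X_l\in\Omega\}\,(\hat g_l-\bar g_l)(\hat X_l),&l\in I,\end{cases}\qquad Y=\max_l\Big\|\frac1L\sum_{k\le l}R_k\Big\|.$$

We claim that $\mathbb EY\le C\omega$. The public layers contribute at most $C/\sqrt{ML}$, by Lemma 3 and Doob's inequality. For private layers, split $\hat g_l-\bar g_l$ into $\tilde g_l-\bar g_l$ and $\hat g_l-\tilde g_l$. The first part contributes at most $C\omega$, by (7).

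For the second part, condition on the victim and on the draws for earlier layers. This determines $\hat X_l$. If $\hat X_l\in\Omega$, then $\hat g_l(\hat X_l)$ is an average of $M$ independent terms. Each has mean $\tilde g_l(\hat X_l)$ and second moment at most $A^2m\|a_l\|_2^2\le A^2mM\omega^2$. Thus the second parts are martingale differences with second moments at most $A^2m\omega^2$. By Doob's inequality, they contribute at most $2A\omega\sqrt{m/L}$. This proves the claim.

Both $g_l$ and $\bar g_l$ are $A^2$-Lipschitz on $\Omega$. Hence, whenever $\hat X_l\in\Omega$,

$$\|\hat g_l(\hat X_l)-\bar g_l(\bar X_l)-R_l\|\le A^2\|\hat X_l-\bar X_l\|.$$

On the event $e^{A^2}Y\le1$, induction on $l$ with Grönwall's inequality shows that $\|\hat X_l-\bar X_l\|\le e^{A^2}Y$ and $\hat X_l\in\Omega$ for every $l$. On this event and on its complement alike,

$$\min\{1,\|\hat f(X)-\bar f(X)\|\}\le e^{A^2}Y.$$

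Take expectations and add the bound on $f-\bar f$ from Lemma 3. $\square$

### B.6. Technical Lemma

**Lemma 5.** *Let $u\in\mathcal A$, $S\subseteq[L]$ and $1\le k\le|S|$. Let $\Pi$ be the least-squares fit of degree less than $k$ to the points $(s_j,u_j)_{j\in S}$. If $|s_l-s_j|\le\delta$ for all $j\in S$, then $|u_l-\Pi(s_l)|\le(\delta/r)^k$.*

*Proof.* On consecutive grid points, a divided difference of order $k$ equals $L^k\Delta^ku/k!$, which has modulus at most $r^{-k}$. If grid points $z_0<\dots<z_k$ omit a grid point $y$ between $z_0$ and $z_k$, then Popoviciu's identity reads

$$u[z_0,\dots,z_k]=\frac{y-z_0}{z_k-z_0}\,u[z_0,\dots,z_{k-1},y]+\frac{z_k-y}{z_k-z_0}\,u[y,z_1,\dots,z_k].$$

By induction on the span, all divided differences of order $k$ have modulus at most $r^{-k}$. Newton's remainder formula now proves the lemma when $|S|=k$.

In general, let $V$ be the $|S|\times k$ Vandermonde matrix. Apply Cramer's rule and the Cauchy–Binet formula to the normal equations. They express $\Pi$ as a convex combination of the interpolants on the $k$-element subsets $T\subseteq S$, with weights proportional to $(\det V_T)^2$. This is Jacobi's formula (see Ben-Tal and Teboulle, 1990). Each interpolant obeys the bound, so $\Pi$ does too. $\square$

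## C. Proof of Theorem 2

### C.1. Model Overview

Take $n=2$, $d=4$ and $p=1$. For $a\in[-1,0]$, the input $X(a)$ has rows $(1,a,0,0)$ and $(1,a,1,0)$. A unit is an attention head with one trainable entry in its value matrix:

$$\phi(X;\theta)=\operatorname{softmax}(Xe_2e_3^\top X^\top)\,X\,(e_1e_2^\top+\theta\,e_3e_4^\top).$$

Columns 1 and 3 never change, and each layer adds $1/L$ to column 2. At layer $l$, both tokens give the second token attention weight $\sigma(a+s_l)$, where $\sigma$ is the logistic function. Therefore

$$f(X(a))_{1,4}=\frac1{ML}\sum_{l,i}\theta_{l,i}\,\sigma(a+s_l). \tag{8}$$

Use the loss $\ell(X,y)=-yX_{1,4}$ with $|y|\le1$. Let $\mu$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Train for one step, with $\eta_0=1$, $\lambda=0$ and $U(u,v)=u/\sqrt{1+v}$. Assumptions (A1)–(A4) hold.

On the training set $\{(X(a_\nu),\pm y_\nu)\}_{0\le\nu<N}$, with one common sign, the trained weights are

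$$\theta_{l,i}=\theta^0_{l,i}\pm\delta_l,\qquad\delta_l=\frac{\psi(s_l)}{\sqrt{1+\psi(s_l)^2}},\qquad\psi(s)=\frac1N\sum_\nu y_\nu\,\sigma(a_\nu+s).$$

### C.2. Choice of the Data

Let $k=\kappa(P)\le L-1$. Choose $q(s)=\prod_{j=1}^k(s-z_j)$ with $z_j\in[0,1]$ and $M\sum_Pq(s_l)^2\le1$. Put $N=2k+1$, $b_\nu=1+\nu/N$ and $a_\nu=-\log b_\nu$. Then $\sigma(a_\nu+s)=e^s/(e^s+b_\nu)$, and partial fractions in $e^s$ give

$$\frac{e^s\prod_j(e^s-e^{z_j})^2}{\prod_\nu(e^s+b_\nu)}=\sum_\nu c_\nu\,\sigma(a_\nu+s),\qquad|c_\nu|\le\frac{(5N)^{N-1}}{\nu!\,(N-1-\nu)!}\le(10e)^N\le28^N.$$

Set $y_\nu=28^{-N}c_\nu$. For $s,z\in[0,1]$ we have $|s-z|\le|e^s-e^z|\le e|s-z|$ and $2\le e^s+b_\nu\le5$. Hence

$$280^{-N}q(s)^2\le\psi(s)\le q(s)^2/20.$$

Since $|q|\le1$ on $[0,1]$, it follows that $\psi(s_l)/2\le\delta_l\le\psi(s_l)$ and $M\sum_P\delta_l^2\le1/400$.

### C.3. The Lower Bound

The square root of the density of $\mu$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. So the shifts of $\mu$ by $\pm\delta$, with densities $p_\pm$, satisfy

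$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\pi^2\delta^2.$$

This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation. The two laws of the public weights are therefore within total variation $\pi/20<1/2$.

*Case 1: $ML\ge2\cdot49^k$.* Couple the two runs so that they share the private initial weights and the adversary's randomness, and so that their public weights agree with probability at least $1/2$. On that event the adversary outputs the same function in both runs.

By (9) below, applied to $[L]$,

$$\frac1L\sum_{l\in I}q(s_l)^2\ge49^{-k}-\frac1{ML}\ge\frac12\,49^{-k}.$$

On the same event, (8) shows that the two victims differ at $X(0)$ by

$$\frac2L\sum_{l\in I}\delta_l\,\sigma(s_l)\ge\frac1{2L}\sum_{l\in I}\psi(s_l)\ge\frac14\,280^{-N}49^{-k}.$$

By the triangle inequality, one of the two expected errors is at least

$$\tfrac1{16}\,280^{-(2k+1)}49^{-k}\ge e^{-16(k+1)}.$$

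*Case 2: $ML<2\cdot49^k$.* Fix either training set and one private unit. Condition on the adversary's randomness and on all other initial weights. The shifts $\delta_l$ are deterministic, so this fixes $\hat f$. The remaining initial weight has density at most one, so with probability at least $1/2$ it is at least $1/4$ away from any given value. Its coefficient in (8) at $a=0$ is at least $1/(2ML)$. The expected error is thus at least

$$\frac1{16ML}\ge\frac{49^{-k}}{32}\ge e^{-16(k+1)}.\qquad\square$$

## D. Proofs for Section 4

### D.1. Proof of Proposition 3

Write $P=\{l_1<\dots<l_m\}$. There is a 1-Lipschitz map $\chi:\mathbb R\to\mathbb R$ with $\chi(s_{l_i})=s_i$. Given a minimizer $\prod_j(s-z_j)$ for $P$ with real roots, we have $|s_i-\chi(z_j)|\le|s_{l_i}-z_j|$. Thus $h_k([m])\le h_k(P)$, and so $\kappa([m])\le\kappa(P)$. By translation, all blocks of size $m$ have the same $h_k$.

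For $0\le k<m$, the norm formula for the discrete Chebyshev polynomials (Szegő, 1975, §2.8) gives

$$h_k([m])=\frac{m\prod_{j=1}^k(m^2-j^2)}{(2k+1)\binom{2k}{k}^2L^{2k}}.$$

We have $(2k+1)\binom{2k}k^2\le16^k$. Also, $(m-1)!\ge(m/e)^{m-1}$ implies $\prod_{j=1}^k(m-j)\ge(m/e)^k$. Since $16e<49$,

$$h_k(P)\ge h_k([m])\ge m\Big(\frac m{7L}\Big)^{2k}\qquad(0\le k<m). \tag{9}$$

Placing all roots at the midpoint of the block gives $h_k([m])\le m(m/2L)^{2k}$. Together with $h_m=0$, these bounds prove the proposition. $\square$

For fixed $M$ and $k$, and $m=\lfloor L^\beta\rfloor$, the same bounds give $Mh_k([m])=\Theta(L^{(2k+1)\beta-2k})$. This yields the transitions stated in Section 4.1.

### D.2. Proof of Corollary 4

The assumptions on the score give $1-R_0(I)\le C\operatorname{err}(\hat f)$. Part 1 then follows from Theorem 1 and the lower bound of Proposition 3, which holds for every $P$.

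For part 2, Theorem 1 shows that $R_0(I)\le1-\delta$ forces $\kappa(P)\le K$ for a fixed integer $K$. The numbers $h_k(P)$ are nonincreasing in $k$, since multiplying by $s$ does not increase the sum in (3). If $m>K$, then (9) gives $Mm(m/7L)^{2K}\le1$, which implies the stated bound.

For part 3, couple the redrawn weights in $\mathrm{RS}(I)$ and $\mathrm{RS}([L])$. The two networks differ in $m$ layers, and at a given state each of these changes the increment by at most $2A/L$. Grönwall's inequality and (A2) give

$$|\mathrm{RS}(I)-\mathrm{RS}([L])|\le C_0\,m/L$$

for every realization of the victim. Put $\alpha=\min\{1/2,\ \varepsilon\ell_0/C_0\}$. The prefix of length $L-\lfloor\alpha L\rfloor$ satisfies the stopping rule, so EX-Priv always leaves the last $\lfloor\alpha L\rfloor$ layers public. This set does not depend on the weights. For $L\ge1/\alpha$ it has at least $\alpha L/2$ elements, and part 1 applies to it. Smaller $L$ are absorbed into the constant. $\square$
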